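\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\emp}{\langle\,\rangle}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Tree}{\mathrm{Tree}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\sys}[1]{\textsf{#1}}
\newcommand{\BL}{\ensuremath{{\Box}{\vdash}}}
\newcommand{\BR}{\ensuremath{{\vdash}{\Box}}}
\newcommand{\IL}{\ensuremath{{\to}{\vdash}}}
\newcommand{\IR}{\ensuremath{{\vdash}{\to}}}

\title{2-sequents beyond canonicity:\\
Cut-free calculi for all cofinal subframe logics\\
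and all logics of finite width above \sys{K4}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\small\noindent{\sc Abstract:}
Martini, Masini and Zorzi obtain 2-sequent calculi for \sys{K}, \sys{D}, \sys{T},
\sys{K4} and \sys{S4} by varying a constraint on a modal rule, and give a uniform
proof of cut elimination. We generalise the constraint to a universal theory about
positions, and we add an induction hypothesis to the right rule for necessity.
A single syntactic cut-elimination proof then applies to every such theory
satisfying a condition that we call tameness. It covers the logic of any elementary
class of frames and \emph{every cofinal subframe logic above} \sys{K4}, canonical or
not. If the logic is finitely axiomatisable, a finite theory suffices. By a semantic
argument, with theories that need not be tame, we also show that the same rules give
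a cut-free complete calculus for \emph{every logic of finite width above} \sys{K4},
and so for every normal extension of \sys{K4.3}. In all the calculi, cut-free proofs
have the subformula property.
\end{quotation}

{\small\noindent{\it Mathematics Subject Classification}\/: 03B45, 03F05.\\
{\it Keywords}\/: modal logic, 2-sequents, cut elimination, subframe logics, finite
width.}

\tableofcontents

\section{Introduction}

Cut elimination for modal logics is often proved one logic at a time, and a main
reason for enriching Gentzen's sequents is to avoid this. In the approach that
originates with Masini's 2-sequents~\cite{Mas92}, each formula occurrence carries a
\emph{position}, and the rules for $\Box$ act on positions as the rules for $\forall$
act on terms. Martini, Masini and Zorzi~\cite{MMZ20,MMZ23} treat \sys{K}, \sys{D},
\sys{T}, \sys{K4} and \sys{S4} in this way. The five logics correspond to five
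constraints on the positions at which a boxed assumption may be instantiated, and the
cut-elimination argument is common to all of them. We ask how many logics a theorem
of this kind can cover.

Uniform results are known in other formats. Nested sequents handle the modal
cube~\cite{Bru09}, path axioms~\cite{GPT11} and quantified logics with Horn frame
conditions~\cite{LO26}. Labelled sequents handle geometric frame
conditions~\cite{Neg05} and, through geometrisation, all first-order
ones~\cite{DN15}. In the propositional case these methods share a boundary. They
produce the logic of an elementary class of frames, and such a logic is
canonical~\cite{Fin75}. Non-canonical logics have received rules and proofs of their
own: see~\cite{Val83,Neg05,Pog09,MK25} for \sys{GL}, \cite{DN16} for \sys{Grz},
\cite{Shi91} for \sys{Grz.3}, \cite{Gor94} for the logic \sys{S4.3.1} of discrete
linear time, and~\cite{SS26} for Sacchetti's logics. Model theory, on the other hand,
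has long had two general completeness theorems above \sys{K4} which do not depend on
canonicity. One concerns the logics of finite width~\cite{Fin74}, the other the
subframe and cofinal subframe logics~\cite{Fin85,Zak96}. Each class contains a
continuum of logics. To our knowledge, cut-free calculi have not been given for
either class as a whole, in any format.

We reach both classes by carrying the analogy with quantifiers one step further. Over
a well-founded domain,
\begin{quote}
to prove $\forall x\,A(x)$, prove $A(x)$ assuming that $A$ holds below $x$.
\end{quote}
Our right rule for $\Box$ does the same with an auxiliary order $<$ on worlds, read
upwards. The left rule is governed by a \emph{parameter}: a universal theory which
speaks about positions and never about formulas. Since this theory need not be Horn,
the left rule may have several premises. Sequents contain no relational atoms. We
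prove the following.
\begin{enumerate}
\item For every \emph{tame} parameter (Definition~\ref{def:par}), cuts can be
eliminated by one syntactic procedure (Theorem~\ref{thm:cut}).
\item Tame parameters yield the five logics of~\cite{MMZ20}, all logics of elementary
classes (Corollary~\ref{cor:elem}), and all cofinal subframe logics above \sys{K4}
(Theorem~\ref{thm:csf}). A finite parameter suffices when the logic is finitely
axiomatisable.
\item Every logic of finite width above \sys{K4} is the set of formulas provable,
with or without cut, in one of our calculi (Theorem~\ref{thm:width}). Here the proof
is semantic, and the parameter is infinite and need not be tame. It is recursively
enumerable if the logic is.
\end{enumerate}
The price of this generality is that the constraint is a first-order entailment
between statements about positions. It is semidecidable for recursively enumerable
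parameters, and it can be made decidable for every finitely axiomatisable cofinal
subframe logic.

Several ingredients have a history. The induction hypothesis generalises the diagonal
formula of the calculi for \sys{GL}. Its semantic content is Fine's selection of
maximal points, which Baelde, Lick and Schmitz~\cite{BLS18} also record in sequents,
for linear frames. Removing the diagonal formula in a separate step is the strategy
of Maniwa and Kashima~\cite{MK25}, and a count of boxed formulas is used for \sys{GL}
by Shamkanov~\cite{Sha14}. Skolem terms occur as labels in~\cite{BMV97}, and our left
rule is in the spirit of theory resolution~\cite{Sti85}. The main new steps are
Lemma~\ref{lem:diag}, which removes the induction hypothesis independently of the
frame conditions, and the construction of a definable countermodel in
Theorem~\ref{thm:width}.

Section~\ref{sec:prel} introduces parameters and positions.
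Section~\ref{sec:calc} presents the calculi and proves cut elimination, and
Section~\ref{sec:sem} gives their semantics. Sections~\ref{sec:csf}
and~\ref{sec:width} deal with cofinal subframe logics and with finite width.

\section{Preliminary Notions}\label{sec:prel}

Modal formulas are built from proposition symbols and $\bot$ by $\to$ and $\Box$. The
other connectives and $\Diamond$ are abbreviations, and $\Sub(A)$ is the set of
subformulas of $A$. By a \emph{logic} we mean a normal modal logic. An
\emph{$L$-frame} is a Kripke frame $(W,R)$ validating the logic $L$, and $R(u)$ is the
set of successors of $u$. The \emph{strict part} of a transitive relation $R$ holds
between $u$ and $v$ when $uRv$ and not $vRu$. For standard facts we refer
to~\cite{CZ97}.

We consider countable first-order signatures with equality which contain binary
relation symbols $R$ and $<$. They may contain other relation symbols and function
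symbols; constants count as function symbols.

\begin{definition}[parameter]\label{def:par}
A \emph{parameter} is a set $\PP$ of universal sentences which entails that $<$ is
irreflexive and transitive, and that
\begin{equation}\label{eq:up}
uRv\ \land\ v<w\ \to\ uRw .
\end{equation}
It is \emph{tame} if there is $h\ge1$ such that, for all function symbols
$f_0,\dots,f_h$, it entails
\begin{equation}\label{eq:tame}
\forall\bar u_0\dots\bar u_h\ \neg\bigl(f_0(\bar u_0)<\dots<f_h(\bar u_h)\bigr).
\end{equation}
A model of $\PP$ is \emph{Noetherian} if it has no infinite chain $u_0<u_1<\cdots$.
The logic $\Log(\PP)$ consists of the formulas valid on the frames $(W,R)$ of all
Noetherian models of $\PP$.
\end{definition}

Tameness restricts only the values of function symbols. A parameter without function
symbols is tame, and so is one which says that $<$ is empty.

\begin{definition}[position]
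Fix a denumerable set of \emph{tokens} $x,y,z,\dots$. \emph{Positions} are given by
\[
\alpha\ ::=\ \emp\ \mid\ \alpha\circ x\ \mid\ f(\alpha_1,\dots,\alpha_k),
\]
where $f$ is a function symbol of the signature. Positions of the first two forms are
\emph{simple}, and the others are \emph{compound}.
\end{definition}

Without function symbols, positions are the sequences of tokens of~\cite{MMZ20}.
Whenever we use a position as a first-order term, we treat each simple position as an
unanalysed new constant, which does not occur in $\PP$.

\section{2-sequent calculi}\label{sec:calc}

A \emph{p-formula} is an expression $A^\alpha$. An \emph{upper formula} is an
expression $A^{>\alpha}$, to be read ``$A$ holds at every $v$ with $\alpha<v$''. A
\emph{sequent} $S$ is a pair $\Gamma\vdash\Delta$ of finite sets, where $\Delta$
consists of p-formulas and $\Gamma$ of p-formulas and upper formulas. We write $S+S'$
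and $S\subseteq S'$ for componentwise union and inclusion. Moreover:
\begin{itemize}
\item $\Init(S)$ consists of $\emp$ and of all simple positions occurring in $S$,
possibly inside other positions;
\item $\Pos(S)$ is the closure of $\Init(S)$ under the function symbols;
\item $\Tree(S)$ is the set of atomic sentences $\alpha R(\alpha\circ x)$ with
$\alpha\circ x\in\Init(S)$.
\end{itemize}
Adding to $S$ a formula whose position is in $\Pos(S)$ changes none of these three
sets.

\subsection{The sequent calculi $2_{\PP}$}

The left rule for $\Box$ selects some \emph{options} of its conclusion
$S=(\Gamma\vdash\Delta)$. Options are of three kinds. Each has a \emph{guard}, and
those of the first two kinds have an \emph{output}.
\[
\begin{array}{l|c|c}
\text{option} & \text{guard} & \text{output}\\ \hline
(\Box A)^\alpha\in\Gamma\text{ together with }\beta\in\Pos(S) & \alpha R\beta & A^\beta\\
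A^{>\alpha}\in\Gamma\text{ together with }\beta\in\Pos(S) & \alpha<\beta & A^\beta\\
p^\alpha\in\Gamma\text{ together with }p^\beta\in\Delta,\
 p\text{ a proposition symbol} & \alpha=\beta & \text{none}
\end{array}
\]

The calculus $2_\PP$ has the following rules, all with conclusion
$S=(\Gamma\vdash\Delta)$. Principal formulas remain in the premises, so no structural
rules are needed.
\[
\renewcommand{\arraystretch}{2.5}
\begin{array}{cll}
\dfrac{}{\Gamma\vdash\Delta} & \bot & \bot^\alpha\in\Gamma\\
\dfrac{\Gamma\vdash A^\alpha,\Delta\qquad\Gamma,B^\alpha\vdash\Delta}{\Gamma\vdash\Delta}
 & \IL & (A\to B)^\alpha\in\Gamma\\
\dfrac{\Gamma,A^\alpha\vdash B^\alpha,\Delta}{\Gamma\vdash\Delta}
 & \IR & (A\to B)^\alpha\in\Delta\\
\dfrac{\Gamma,A^{>\alpha\circ x}\vdash A^{\alpha\circ x},\Delta}{\Gamma\vdash\Delta}
 & \BR & (\Box A)^\alpha\in\Delta,\quad\alpha\circ x\notin\Init(S)\\
\dfrac{\Gamma,A_1^{\beta_1}\vdash\Delta\quad\cdots\quad\Gamma,A_n^{\beta_n}\vdash\Delta}
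 {\Gamma\vdash\Delta} & \BL & \text{see below}\\
\dfrac{\Gamma\vdash A^\alpha,\Delta\qquad\Gamma,A^\alpha\vdash\Delta}{\Gamma\vdash\Delta}
 & \mathit{Cut} & \alpha\in\Pos(S)
\end{array}
\]

\noindent\textbf{Constraint.} An application of \BL{} comes with a finite, possibly
empty, list of options of $S$, whose outputs are
$A_1^{\beta_1},\dots,A_n^{\beta_n}$. It is required that $\PP\cup\Tree(S)$ entail the
disjunction of the guards of all the options in the list.

\medskip
This constraint is the only condition that depends on the axioms of $\PP$. The
identity axiom for $p^\alpha$ is the instance of \BL{} with the single guard
$\alpha=\alpha$. The position $\alpha\circ x$ in \BR{} is the \emph{eigenposition}.
The condition on \emph{Cut} corresponds to the one that~\cite{MMZ20} needs for
\sys{K} and \sys{K4}. A \emph{proof of a formula} $A$ is a proof of
${}\vdash A^{\emp}$.

\subsection{Examples of parameters and derivations}

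The following parameters are tame. In each case we omit the order axioms of
Definition~\ref{def:par}.
\begin{center}
\begin{tabular}{l|l}
\textbf{Logic} & \textbf{Parameter}\\ \hline
\sys{K} & $<$ is empty\\
\sys{D} & $<$ is empty; $uRs(u)$\\
\sys{T}, \sys{K4}, \sys{S4} & $<$ is empty; $R$ is reflexive, transitive, or both\\
\sys{GL} & $uRv\leftrightarrow u<v$\\
\sys{Grz} & $uRv\leftrightarrow(u<v\lor u=v)$\\
\sys{GL.3}, \sys{Grz.3} & as for \sys{GL}, \sys{Grz}, with $u<v\lor u=v\lor v<u$\\
\sys{S4.3.1} & $R$ is a total preorder with strict part $<$;\\
 & $u<w\land uRv\land vRu\to u=v$
\end{tabular}
\end{center}

\begin{remark}[on the five basic systems]
For \sys{K}, \sys{D}, \sys{T}, \sys{K4} and \sys{S4}, the theory $\PP\cup\Tree(S)$ is
Horn and consistent. It therefore entails a disjunction of atoms only if it entails
one of them, and one option is always enough. It entails no atom $\alpha<\beta$, so
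upper formulas can be erased. What remains of \BL{} is the identity axiom and a
one-premise rule obeying the constraint of~\cite{MMZ20} for the same logic. For
\sys{D}, read $s(\alpha)$ as $\alpha\circ z$ with a reserved token $z$.
\end{remark}

To see a disjunctive constraint at work, take the parameter for \sys{Grz} and the
sequent
\[
\bigl(\Box(\Box(p\to\Box p)\to p)\bigr)^{\emp}\ \vdash\ (\Box p)^{\emp}.
\]
We work upwards, writing $x$, $xy$, $xyz$ for sequences of tokens. Rule \BR{} adds
$p^{>x}$ on the left and $p^x$ on the right. We instantiate the assumption at $x$ and
apply \IL. One premise has $p^x$ on both sides, and the other has
$(\Box(p\to\Box p))^x$ on the right. There \BR, \IR{} and \BR{} put $p^{xy}$ on the
left and $p^{xyz}$ on the right. The parameter and the tree now entail
\[
x=xy\ \lor\ x<xyz .
\]
The first disjunct is the guard of the pair $p^{xy},p^x$, up to symmetry. The second
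is the guard of $p^{>x}$ at $xyz$. So \BL{} applies, and its only premise has
$p^{xyz}$ on both sides.

\subsection{Cut elimination}

In the course of the argument we need to assume guards temporarily. Let $\Theta$ be a
finite set of atomic sentences whose terms belong to $\Pos(S)$; we say that $\Theta$
is \emph{over} $S$. Write $\Theta\models_S\varphi$ if
$\PP\cup\Theta\cup\Tree(S)$ entails $\varphi$. A \emph{$\Theta$-proof} of $S$ is a
\emph{cut-free} proof in which the constraints are checked with $\PP\cup\Theta$ in
place of $\PP$. We write $\Theta\Vdash S$ if there is one; this notation presupposes
that $\Theta$ is over $S$. The first four lemmas hold for every parameter.

\begin{lemma}[replacement]\label{lem:rep}
Let $\Theta$ be over $S$ and $\Theta'$ over $S'$. Let $g:\Init(S)\to\Pos(S')$ be
extended to $\Pos(S)$ so as to commute with the function symbols. Suppose that
$g(S)\subseteq S'$ and that $\Theta'\models_{S'}g(\lambda)$ for all
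$\lambda\in\Theta\cup\Tree(S)$. Then any $\Theta$-proof of $S$ yields a
$\Theta'$-proof of $S'$ of the same height, in which \BR{} is applied to the same
modal formulas.
\end{lemma}
\begin{proof}
By induction on the proof, applying the same rule to the images of the principal
formulas. The propositional cases are immediate. For \BR{} with eigenposition
$\alpha\circ x$, choose $x'$ with $g(\alpha)\circ x'\notin\Init(S')$ and put
$g(\alpha\circ x)=g(\alpha)\circ x'$. The one new tree atom is sent to a tree atom, so
the induction hypothesis applies to the premise. For \BL, the map $g$ sends options
of $S$ to options of $S'$. Simple positions do not occur in $\PP$, so substituting
terms for them preserves entailment. Hence $\PP\cup g(\Theta\cup\Tree(S))$ entails the
disjunction of the new guards, and so does $\PP\cup\Theta'\cup\Tree(S')$.
\end{proof}

Taking the identity for $g$, we may enlarge $S$ and $\Theta$ without changing the
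height. We call this \emph{weakening}.

\begin{lemma}[identity]\label{lem:id}
If $B^\alpha$ occurs on both sides of $S$ and $\Theta$ is over $S$, then
$\Theta\Vdash S$.
\end{lemma}
\begin{proof}
By induction on $B$. Proposition symbols and $\bot$ give axioms. For an implication
use \IR{} and then \IL. For a boxed formula use \BR{} and then \BL{} with the guard
$\alpha R(\alpha\circ x)$.
\end{proof}

\begin{lemma}[cases]\label{lem:cases}
Let $\Theta$ be over $S$ and $n\ge0$. If
$\Theta\models_S\lambda_1\lor\dots\lor\lambda_n$ and $\Theta,\lambda_i\Vdash S$ for all
$i$, then $\Theta\Vdash S$.
\end{lemma}
\begin{proof}
By induction on the sum of the heights of the given proofs $\Pi_1,\dots,\Pi_n$. Let
$S'$ be a premise of the last inference of some $\Pi_i$. Then $S'\supseteq S$. Take
the subproof of $S'$ in $\Pi_i$, and weaken the other $\Pi_j$ to $S'$. The induction
hypothesis gives $\Theta\Vdash S'$.

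If some $\Pi_i$ ends with a rule other than \BL, we apply that inference, which does
not depend on $\lambda_i$. Otherwise all the $\Pi_i$ end with \BL, and we concatenate
their lists of options. If $\varphi$ is the disjunction of all the guards, then
$\Theta,\lambda_i\models_S\varphi$ for each $i$. Thus $\Theta\models_S\varphi$, and
\BL{} applies.
\end{proof}

The next lemma isolates the permutation steps. Let $e$ be a sequent with a single
formula, whose position is in $\Pos(S)$, and let $\Pi$ be a $\Theta$-proof of $S+e$.
For a node $\nu$ of $\Pi$, let $S_\nu$ consist of $S$ and of the formulas added by the
inferences on the way from the root to $\nu$. The sequent at $\nu$ is $S_\nu+e$, and
it has the same $\Init$, $\Pos$ and $\Tree$ as $S_\nu$.

\begin{lemma}[removal]\label{lem:rem}
In this situation $\Theta\Vdash S$, provided that the following hold at every node
$\nu$.
\begin{enumerate}
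\item[(i)] If the inference at $\nu$ is not \BL, its principal formula is $e$, and
$\Theta\Vdash S_\mu$ for all its premises $\mu$, then $\Theta\Vdash S_\nu$.
\item[(ii)] If the inference at $\nu$ is \BL, and one of its options uses $e$ and has
guard $\lambda$, then $\Theta,\lambda\Vdash S_\nu$. When the option has an output
$A^\beta$, this is required only under the assumption
$\Theta\Vdash S_\nu+(A^\beta\vdash{})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove $\Theta\Vdash S_\nu$ from the leaves to the root. An inference other than
\BL{} is covered by (i) if $e$ is principal, and can be repeated otherwise. At an
inference \BL, we have $\Theta,\lambda\Vdash S_\nu$ for each of its guards $\lambda$.
If the option uses $e$, this is (ii) with the induction hypothesis. If not, apply
\BL{} with that option alone. Lemma~\ref{lem:cases} now gives $\Theta\Vdash S_\nu$.
\end{proof}

Say that \emph{cut on $A$ is admissible} if, for all $S$, all $\Theta$ over $S$ and
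all $\beta\in\Pos(S)$,
\[
\Theta\Vdash S+({}\vdash A^\beta)\ \text{ and }\ \Theta\Vdash S+(A^\beta\vdash{})
\quad\text{imply}\quad\Theta\Vdash S .
\]
The central step is to dispose of the induction hypothesis of \BR. We replace each
use of it by a further copy of the given proof. Successive copies run along a
$<$-chain. Two eigenpositions for the same formula cannot lie on such a chain, and
this bounds the number of rounds.

\begin{lemma}[diagonal]\label{lem:diag}
Let $\PP$ be tame and let cut on $A$ be admissible. Let $\Theta$ be over $S$,
$\alpha\in\Pos(S)$ and $\delta=\alpha\circ x\notin\Init(S)$. If
$\Theta\Vdash S+(A^{>\delta}\vdash A^\delta)$, then
$\Theta\Vdash S+({}\vdash A^\delta)$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the given proof, and let $\Phi$ be the finite set of formulas $B$ such
that $\Pi$ applies \BR{} to $\Box B$. With $h$ as in~\eqref{eq:tame}, put
\[
S_0=S+({}\vdash A^\delta),\qquad I=\Init(S_0),\qquad N=|I|+|\Phi|+h .
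\]
Call $B\in\Phi$ a \emph{tag} of $\gamma$ in $S'$ if
$(B^{>\gamma}\vdash B^\gamma)\subseteq S'$. Call $S'\supseteq S_0$ \emph{regular} if
every member of $\Init(S')\setminus I$ has a tag in $S'$.

\medskip\noindent\emph{Claim.} Let $1\le k\le N+1$, let $S'$ be regular, let
$\Theta'\supseteq\Theta$ be over $S'$, and let $\beta_1,\dots,\beta_k\in\Pos(S')$. If
\[
\Theta'\models_{S'}\ \alpha R\beta_1\ \land\ \beta_1<\dots<\beta_k,
\]
then $\Theta'\Vdash S'+({}\vdash A^{\beta_k})$.

\medskip
The lemma is the case $k=1$, $S'=S_0$, $\Theta'=\Theta$, $\beta_1=\delta$. We prove
the claim by downward induction on $k$.

\emph{Case $k=N+1$.} Suppose that $\beta_i$ is compound for $h+1$ indices, or that two
indices give the same member of $I$. Then $\PP\cup\Theta'\cup\Tree(S')$ is
inconsistent, by~\eqref{eq:tame} and the order axioms, and \BL{} applies with no
options. Otherwise $\beta_i\in\Init(S')\setminus I$ for more than $|\Phi|$ indices. So
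there are $i<j$ such that $\beta_i$ and $\beta_j$ have a common tag $B$. Apply \BL{}
to $B^{>\beta_i}$ with the guard $\beta_i<\beta_j$. The premise has $B^{\beta_j}$ on
both sides, and Lemma~\ref{lem:id} applies.

\emph{Case $k\le N$.} Put $S^*=S'+({}\vdash A^{\beta_k})$ and
$e=(A^{>\beta_k}\vdash{})$. By~\eqref{eq:up} we have
$\Theta'\models_{S'}\alpha R\beta_k$. Hence Lemma~\ref{lem:rep} applies to $\Pi$ and
to the map which fixes $\Init(S)$ and sends $\delta$ to $\beta_k$. It gives a
$\Theta'$-proof of $S^*+e$ in which \BR{} is applied only to formulas $\Box B$ with
$B\in\Phi$. New simple positions arise only as eigenpositions, so all the sequents
$S^*_\nu$ of this proof are regular.

We remove $e$ by Lemma~\ref{lem:rem}. Condition (i) is vacuous, since only \BL{} uses
upper formulas. In (ii) the guard has the form $\beta_k<\gamma$, and we may assume
$\Theta'\Vdash S^*_\nu+(A^\gamma\vdash{})$. The claim for $k+1$, with
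$\beta_{k+1}=\gamma$, gives
\[
\Theta',\ \beta_k<\gamma\ \Vdash\ S^*_\nu+({}\vdash A^\gamma).
\]
Weakening and cut on $A$ yield $\Theta',\beta_k<\gamma\Vdash S^*_\nu$, which is (ii).
Therefore $\Theta'\Vdash S^*$.
\end{proof}

\begin{theorem}[cut elimination]\label{thm:cut}
Let $\PP$ be a tame parameter. Every $2_\PP$-proof can be effectively transformed into
a cut-free $2_\PP$-proof of the same sequent.
\end{theorem}
\begin{proof}
We show by induction on $C$ that cut on $C$ is admissible. The theorem follows by
taking $\Theta=\varnothing$ and removing topmost cuts one at a time. All the
constructions are explicit, and none of them has to test a constraint.

Assume $\Theta\Vdash S+({}\vdash C^\alpha)$ and $\Theta\Vdash S+(C^\alpha\vdash{})$,
by proofs $\Pi_1$ and $\Pi_2$. We remove $({}\vdash C^\alpha)$ from $\Pi_1$ by
Lemma~\ref{lem:rem}. This requires a verification at each sequent $S'\supseteq S$
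where the formula is used. For that, we weaken $\Pi_2$ to $S'+(C^\alpha\vdash{})$ and
remove $(C^\alpha\vdash{})$ by the same lemma. This in turn requires a verification at
certain sequents $S''\supseteq S'$. There are four cases.
\begin{enumerate}
\item $C$ is $\bot$.\\
No rule uses $\bot^\alpha$ on the right, so there is nothing to verify.

\item $C$ is a proposition symbol $p$.\\
At $S'$ we have some $p^\beta$ on the left, and we need
$\Theta,\beta=\alpha\Vdash S'$. So we perform the second removal under
$\Theta,\beta=\alpha$. At $S''$ we have some $p^\gamma$ on the right, and we need
$\Theta,\beta=\alpha,\alpha=\gamma\Vdash S''$. This is \BL{} with the single guard
$\beta=\gamma$.

\item $C$ is $A\to B$.\\
At $S'$ we are given $\Theta\Vdash S'+(A^\alpha\vdash B^\alpha)$. At $S''$ we are
given $\Theta\Vdash S''+({}\vdash A^\alpha)$ and
$\Theta\Vdash S''+(B^\alpha\vdash{})$. Weakening and cut on $A$ give
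$\Theta\Vdash S''+({}\vdash B^\alpha)$. Cut on $B$ then gives $\Theta\Vdash S''$, as
required.

\item $C$ is $\Box A$.\\
At $S'$ we are given $\Theta\Vdash S'+(A^{>\delta}\vdash A^\delta)$, where
$\delta=\alpha\circ x\notin\Init(S')$. By Lemma~\ref{lem:diag},
$\Theta\Vdash S'+({}\vdash A^\delta)$. At $S''$ we are given
$\Theta\Vdash S''+(A^\beta\vdash{})$, and we need $\Theta,\alpha R\beta\Vdash S''$.
Lemma~\ref{lem:rep}, for the map which fixes $\Init(S')$ and sends $\delta$ to
$\beta$, gives
\[
\Theta,\ \alpha R\beta\ \Vdash\ S''+({}\vdash A^\beta).
\]
We conclude by weakening and cut on $A$.\qedhere
\end{enumerate}
\end{proof}

For any parameter, each modal formula in a cut-free proof is a subformula of one in
the end-sequent. Also, the only rule other than \emph{Cut} which can derive the empty
sequent is \BL{} with no options. This gives the following.

\begin{corollary}[subformula property and consistency]
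Let $\PP$ be tame. Every provable sequent has a proof using only subformulas of its
formulas. The empty sequent is provable only if $\PP$ is inconsistent.
\end{corollary}

\begin{remark}[tameness cannot be dropped]\label{rem:tame}
Let $\PP$ say that $R$ is the strict order $<$ and that $u<s(u)$. Then
${}\vdash(\Box\bot)^{\emp}$ is provable by \BR{} and the guard $x<s(x)$, and
$(\Box\bot)^{\emp}\vdash{}$ is provable by the guard $\emp R s(\emp)$. A cut gives the
empty sequent. It has no cut-free proof, because the natural numbers are a model of
$\PP$.
\end{remark}

\section{Semantics}\label{sec:sem}

\subsection{Soundness}

\begin{theorem}[soundness]\label{thm:sound}
Let $\PP$ be any parameter. If $A$ is provable in $2_\PP$, then $A\in\Log(\PP)$.
\end{theorem}
\begin{proof}
Fix a Noetherian model of $\PP$ and a valuation. Let $\rho$ assign points to
$\Init(S)$ so that $\Tree(S)$ holds, and extend $\rho$ to $\Pos(S)$. Say that $\rho$
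\emph{refutes} $S=(\Gamma\vdash\Delta)$ if $B$ is true at $\rho(\alpha)$ for
$B^\alpha\in\Gamma$, true at all $v>\rho(\alpha)$ for $B^{>\alpha}\in\Gamma$, and false
at $\rho(\alpha)$ for $B^\alpha\in\Delta$. It suffices to show that if the conclusion
of an inference is refuted, then so is one of its premises.

This is clear for the propositional rules and \emph{Cut}. For \BL, one of the guards
holds under $\rho$. Its option is not of the third kind, since $\rho$ refutes $S$. So
it has an output, and this output is true. For \BR, let $\Box B$ be false at
$\rho(\alpha)$. Among the successors of $\rho(\alpha)$ where $B$ is false, choose a
$<$-maximal one $v$. By~\eqref{eq:up}, every $v'>v$ is a successor of $\rho(\alpha)$,
and so satisfies $B$. Put $\rho(\alpha\circ x)=v$.
\end{proof}

\subsection{Weak completeness}

A \emph{labelling} of a frame assigns to each point $u$ two sets of formulas
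$\Gamma_u,\Delta_u$ such that:
\begin{enumerate}
\item[(L1)] $\bot\notin\Gamma_u$, and no proposition symbol is in
$\Gamma_u\cap\Delta_u$; if $B\to C\in\Gamma_u$, then $B\in\Delta_u$ or $C\in\Gamma_u$;
if $B\to C\in\Delta_u$, then $B\in\Gamma_u$ and $C\in\Delta_u$;
\item[(L2)] if $\Box B\in\Gamma_u$ and $uRv$, then $B\in\Gamma_v$;
\item[(L3)] if $\Box B\in\Delta_u$, then $B\in\Delta_v$ for some $v\in R(u)$.
\end{enumerate}
The \emph{induced valuation} makes $p$ true at $u$ iff $p\in\Gamma_u$. By induction on
formulas, it makes all of $\Gamma_u$ true and all of $\Delta_u$ false at $u$. In
particular $\Gamma_u\cap\Delta_u=\varnothing$.

In a labelled model of $\PP$, call $v$ a \emph{$B$-top} if $B\in\Delta_v$ and
$B\in\Gamma_{v'}$ for all $v'>v$. Two $B$-tops are never related by $<$.

\begin{lemma}[saturation]\label{lem:sat}
Let $\PP$ be any parameter, and suppose that $A$ has no cut-free proof in $2_\PP$.
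Then there are a model $M$ of $\PP$, a labelling of $M$ by subsets of $\Sub(A)$ and a
point $w$ with $A\in\Delta_w$, such that:
\begin{enumerate}
\item[(a)] if $\Box B\in\Delta_u$, then some successor of $u$ is a $B$-top;
\item[(b)] every point is $w$, or a value of a function, or a $B$-top for some
$B\in\Sub(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Starting from ${}\vdash A^{\emp}$, we build sequents
$S_0\subseteq S_1\subseteq\cdots$ without cut-free proofs. Each step treats one
\emph{task}, of one of two kinds.
\begin{itemize}
\item A formula to which \IL, \IR{} or \BR{} applies. We pass to a premise that has no
cut-free proof.
\item An option with an output. We add the output on the left if the resulting sequent
has no cut-free proof, and do nothing otherwise.
\end{itemize}
Each $S_n$ has countably many tasks, and they remain tasks later on. So we can arrange
that every task is eventually treated. Let $S_\omega=(\Gamma\vdash\Delta)$ be the
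union.

Let $\Lambda$ be the set of guards of those options of $S_\omega$ which have no
output, or whose output is not in $\Gamma$. We claim that
\[
\PP\ \cup\ \Tree(S_\omega)\ \cup\ \{\neg\lambda:\lambda\in\Lambda\}
\]
is consistent. If not, by compactness finitely many of these options satisfy the
constraint of \BL{} at $S_n$, for all large $n$. Their outputs were rejected, so for
large $n$ the premises have cut-free proofs, by weakening. Then $S_n$ has one too, a
contradiction.

Take a model of the displayed theory, and let $\rho(\alpha)$ be the value of $\alpha$.
The points $\rho(\alpha)$ with $\alpha\in\Pos(S_\omega)$ form a substructure $M$. It is
a model of $\PP$, because $\PP$ is universal. Put $w=\rho(\emp)$ and
\[
\Gamma_u=\{B: B^\alpha\in\Gamma\text{ for some $\alpha$ with }\rho(\alpha)=u\},
\]
and define $\Delta_u$ from $\Delta$ in the same way. All guards in $\Lambda$ are false
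in $M$. This gives the clause of (L1) on proposition symbols, and (L2). It also shows
that $B^{>\alpha}\in\Gamma$ and $\rho(\alpha)<v$ imply $B\in\Gamma_v$. Hence an
eigenposition introduced for $\Box B$ denotes a $B$-top, which gives (a), (b) and
(L3). The rest of (L1) holds because the propositional tasks were treated and no $S_n$
is an axiom.
\end{proof}

\begin{theorem}[weak completeness]\label{thm:compl}
Let $\PP$ be tame. A formula has a cut-free proof in $2_\PP$ iff it belongs to
$\Log(\PP)$.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:sound}. If $A$ has no cut-free proof, take $M$ from
Lemma~\ref{lem:sat}. A $<$-chain in $M$ contains at most $h$ values of functions, and
at most one $B$-top for each $B$. By (b) it has at most $1+h+|\Sub(A)|$ points. So $M$
is Noetherian, and the induced valuation falsifies $A$.
\end{proof}

\begin{corollary}[elementary classes]\label{cor:elem}
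The logic of a first-order axiomatisable class of frames is $\Log(\PP)$ for a tame
$\PP$.
\end{corollary}
\begin{proof}
Skolemise the axioms of the class, and add that $<$ is empty.
\end{proof}

\begin{corollary}[finite parameters]\label{cor:fin}
If $\PP$ is tame and $\Log(\PP)$ is finitely axiomatisable, then
$\Log(\PP)=\Log(\PP_0)$ for a finite tame parameter $\PP_0$ in a finite part of the
signature.
\end{corollary}
\begin{proof}
Take a $2_\PP$-proof of the conjunction $A_0$ of the axioms. By compactness, a finite
subset of $\PP$ justifies all its constraints. Restrict the signature to $R$, $<$ and
the symbols occurring in this subset or in the proof. Obtain $\PP_0$ by adding the
order axioms and the finitely many sentences~\eqref{eq:tame} of the restricted
signature. By soundness $A_0\in\Log(\PP_0)$, so $\Log(\PP)\subseteq\Log(\PP_0)$. The
converse holds because $\PP$ entails $\PP_0$.
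\end{proof}

\section{Cofinal Subframe Logics}\label{sec:csf}

From now on frames are transitive, and $<$ is the strict part of $R$. Two points are
in the same \emph{cluster} if they are equal or mutually related. A point is
\emph{final} if it is $<$-maximal. An irreflexive final point has no successors, and
we call it a \emph{dead end}. The successors of a reflexive final point form its
cluster. A subframe $V$ of a frame is \emph{cofinal} if every successor of a point of
$V$ lies in $V$ or has a successor in $V$.

We use only the following properties of the cofinal subframe logics and the subframe
logics above \sys{K4}.

\begin{theorem}[Fine~\cite{Fin85}, Zakharyaschev~\cite{Zak96}; see
{\cite[\S11.3]{CZ97}}]\label{thm:FZ}
A cofinal subframe logic $L\supseteq\sys{K4}$ is the logic of its finite frames, and
cofinal subframes of finite $L$-frames are $L$-frames. Subframe logics are cofinal
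subframe logics, and their finite frames are closed under all subframes.
\end{theorem}

We also need the usual selection of witnesses.

\begin{lemma}[selection]\label{lem:sel}
Let $w$ be a point of a Noetherian transitive frame with a valuation, and let $A$ be a
formula. There is a finite set $X\ni w$ such that, whenever $\Box B\in\Sub(A)$ is false
at $u\in X$, the formula $B$ is false at some point of $R(u)\cap X$.
\end{lemma}
\begin{proof}
For each set $U$ of the form $R(u)$, and each $\Box B\in\Sub(A)$ such that $B$ fails
somewhere in $U$, choose such a point $v\in U$ and draw an arrow from $U$ to $R(v)$.
Suppose that infinitely many sets are reachable from $R(w)$. K\"onig's lemma then
gives $u_0Ru_1R\cdots$ with pairwise distinct sets $R(u_i)$. Mutually related points
have the same successors, so $u_0<u_1<\cdots$, which is impossible. Let $X$ consist of
$w$ and the points chosen for the reachable sets.
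\end{proof}

\begin{theorem}[cofinal subframe logics]\label{thm:csf}
Let $L\supseteq\sys{K4}$ be a cofinal subframe logic.
\begin{enumerate}
\item There is a tame parameter $\PP$ with $\Log(\PP)=L$. Thus $2_\PP$ proves exactly
the formulas of $L$, and Theorem~\ref{thm:cut} applies to it.
\item If $L$ is a subframe logic, $\PP$ can be chosen without function symbols.
\item If $L$ is finitely axiomatisable, $\PP$ can be chosen finite, and it can also be
chosen so that the constraint is decidable. For a subframe logic one choice achieves
both.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take $k$-ary function symbols $d_k$ and $e_k$ for all $k\ge1$. An
\emph{expansion} of a finite frame interprets them by functions whose values are final
points, subject to two conditions:
\begin{itemize}
\item if some dead end is a common successor of $u_1,\dots,u_k$, then $d_k(\bar u)$ is
such a point;
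\item if some reflexive final point is a common successor of $u_1,\dots,u_k$, then
$e_k(\bar u)$ is such a point, with a cluster of least possible size.
\end{itemize}
Every finite frame has an expansion. Let $\PP$ be the set of universal sentences true
in all expansions of finite $L$-frames. It says, among other things, that $R$ is
transitive, that $<$ is its strict part, and that values of functions are final. So it
is a tame parameter, with $h=1$. By Theorem~\ref{thm:FZ}, $\Log(\PP)\subseteq L$.

Conversely, let $A$ be false at $w$ in a Noetherian model $M$ of $\PP$, under some
valuation. Label each point with the subformulas of $A$ that are true and false there,
and take $X$ from Lemma~\ref{lem:sel}. For each nonempty $Y\subseteq X$, let $d_Y$ and
$e_Y$ be the values of $d_{|Y|}$ and $e_{|Y|}$ on a fixed enumeration of $Y$. Let
$K_Y\subseteq R(e_Y)$ be a finite set containing a representative of each label that
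occurs in $R(e_Y)$. Let $Z$ be the finite set consisting of $X$, the points $d_Y,e_Y$
and the members of the sets $K_Y$.

One existential sentence describes $R$ and equality on $Z$ completely, and states the
equations defining the $d_Y$ and $e_Y$. It holds in $M$, so its negation is not in
$\PP$. It therefore holds in an expansion $G$ of a finite $L$-frame. We identify $Z$
with its copy in $G$.

Let $H\subseteq G$ consist of $X$ and of all final points of $G$ that are successors
of points of $X$. This is a cofinal subframe, hence an $L$-frame. We define
$g:H\to M$ to be the identity on $X$. For each final cluster $C$ of $G$ that meets
$H\setminus X$, let $Y$ be the nonempty set of points of $X$ that see $C$. There are
three cases.
\begin{itemize}
\item $C$ contains a point $c\in X$. Send $C\setminus X$ to $c$.
\item $C$ is disjoint from $X$ and is a dead end. Then $d_Y$ is an irreflexive common
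successor of $Y$ in $G$, hence in $M$. As it is final in $M$, it is a dead end there.
Send $C$ to $d_Y$.
\item $C$ is disjoint from $X$ and is reflexive. Then $e_Y$ is a reflexive common
successor of $Y$ in $G$, hence in $M$, and it is final in both. In both, the nonempty
set $K_Y$ lies in the cluster of $e_Y$. By minimality in $G$, $|K_Y|\le|C|$. Map $C$
onto $K_Y$.
\end{itemize}
Each edge of $H$ lies within $X$, or goes from some $Y$ to its $C$, or lies within some
$C$. In each case $uRv$ implies $g(u)Rg(v)$. Give each $u\in H$ the label of $g(u)$.
Then (L1) and (L2) hold. Condition (L3) holds on $X$, and in the first case, by the
choice of $X$. It is vacuous in the second case, and it holds in the third by the
choice of $K_Y$. So $H$ refutes $A$, and $A\notin L$.

(2) Let $\PP$ be the universal theory of the finite $L$-frames in the signature
$\{R,<\}$. Again $\Log(\PP)\subseteq L$. In the argument above, $X$ embeds in a finite
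$L$-frame, so it is an $L$-frame. It refutes $A$ by Lemma~\ref{lem:sel}.

(3) Corollary~\ref{cor:fin} gives a finite parameter. For a subframe logic it has no
function symbols, so a constraint is decided by inspecting the structures with at most
$|\Init(S)|$ points.

In general, the constraint is decidable for the parameter $\PP$ of (1). Indeed, a
constraint states that a certain universal sentence belongs to $\PP$. Suppose that
this sentence has $N\ge1$ distinct terms, counting subterms, and fails in an expansion
$G$ of a finite $L$-frame. Let $Z$ be the set of values of these terms. Keep only $Z$
and the final points of $G$, and cut every final cluster of size greater than $N$ down
to $N$ points, retaining $Z$. The result is a cofinal subframe. Then identify any two
final clusters which are disjoint from $Z$, are isomorphic, and have the same
predecessors in $Z$. This is a p-morphic image, so we obtain an $L$-frame with at most
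$N+N^2+N(N+1)2^N$ points.

The relations $R$ and $<$ on $Z$ are unchanged, and so is finality. The size $m$ of a
final cluster has become $\min(m,N)$. Hence the function values used in the sentence
still meet the two conditions above, and they extend to an expansion in which the
sentence fails. It is therefore enough to inspect the $L$-frames within this bound,
which can be listed from the axioms of $L$.
\end{proof}

\section{Logics of Finite Width}\label{sec:width}

A logic $L\supseteq\sys{K4}$ has \emph{width at most $n$}, where $n\ge1$, if it contains
\[
\bigwedge_{i=0}^{n}\Diamond p_i\ \to\
\bigvee_{i\ne j}\Diamond\bigl(p_i\land(p_j\lor\Diamond p_j)\bigr).
\]
For $n=1$ these are the extensions of \sys{K4.3}, the logic of linear frames. Logics
of finite width may lack the finite model property~\cite{CZ97}, so the method of the
previous section is not available. We start instead from the following result.

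\begin{theorem}[Fine~\cite{Fin74}; see {\cite[\S10.4]{CZ97}}]\label{thm:Fine}
A logic $L\supseteq\sys{K4}$ of width at most $n$ is the logic of a class of rooted
transitive Kripke frames which have no infinite strictly ascending chain and no $n+1$
distinct, pairwise unrelated points.
\end{theorem}

Call a set an \emph{$R$-chain} if any two distinct points in it are related in at
least one direction. By Dilworth's theorem~\cite{Dil50}, a possibly infinite partial
order with no antichain of size $n+1$ is a union of $n$ chains. Applying this to
clusters, each of Fine's frames can be partitioned into $n$ possibly empty $R$-chains.

\subsection{The parameter}

Fix a set of axioms for $L$, and add unary relation symbols $C_1,\dots,C_n$ to $R$ and
$<$. Let $\mathcal U_L$ be the first-order theory which says:
\begin{itemize}
\item $R$ is transitive and $<$ is its strict part;
\item $C_1,\dots,C_n$ partition the domain into $R$-chains;
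\item each axiom of $L$ is true everywhere under every definable valuation.
\end{itemize}
Here and below, \emph{definable} means first-order definable in this signature, with
points of the model allowed as constants. The last item is a schema: in the standard
translation of the axiom, replace the predicates for proposition symbols by arbitrary
first-order formulas, and take the universal closure.

In a model of $\mathcal U_L$, the definable sets are closed under the Boolean
operations and under $\Box$. The formulas true everywhere under all definable
valuations therefore form a normal logic, and this logic includes $L$.

Let $\PP_L$ be a Skolemisation of $\mathcal U_L$. It is a universal theory whose
models have as reducts exactly the models of $\mathcal U_L$. It is a parameter, and it
is recursively enumerable if the set of axioms is. No proposition symbol occurs in it.

\subsection{Cut-free completeness}

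The model given by Lemma~\ref{lem:sat} need not be Noetherian, and its labelling need
not be definable. We show that finite width allows us to replace the labelling by a
definable one.

\begin{theorem}[finite width]\label{thm:width}
Let $L\supseteq\sys{K4}$ be a logic of finite width. For every formula $A$ the
following are equivalent: $A\in L$; $A$ is provable in $2_{\PP_L}$; $A$ has a cut-free
proof in $2_{\PP_L}$.
\end{theorem}
\begin{proof}
Each frame of Theorem~\ref{thm:Fine} expands to a Noetherian model of $\PP_L$. By
Theorem~\ref{thm:sound}, every provable formula belongs to $L$. Now suppose that $A$
has no cut-free proof, and take $M$, $w$ and the labelling from Lemma~\ref{lem:sat}.
To prove $A\notin L$, it is enough to falsify $A$ in $M$ by a definable valuation.

\medskip\noindent\emph{Step 1: a finite set of special points.} Put
\[
b(u)=\{B:\Box B\in\Gamma_{u'}\text{ for some $u'$ with $u'=u$ or $u'Ru$}\}.
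\]
By transitivity and (L2),
\begin{equation}\label{eq:b}
uRv\quad\text{implies}\quad b(u)\subseteq b(v)\cap\Gamma_v .
\end{equation}
Call $v$ \emph{critical} if $b(v)\not\subseteq\Gamma_v$. By~\eqref{eq:b}, for each $B$
an $R$-chain contains at most one $v$ with $B\in b(v)\setminus\Gamma_v$. So there are
finitely many critical points.

Let $X$ consist of $w$, the critical points, and one $B$-top from $C_i$ for each pair
$(B,i)$ for which there is one. Then $X$ is finite. Two distinct $B$-tops in $C_i$ are
related by $R$ but not by $<$, so they are in the same cluster. With
Lemma~\ref{lem:sat}(a), this gives:
\begin{equation}\label{eq:wit}
\text{if }\Box B\in\Delta_u,\text{ then }B\in\Delta_v\text{ for some }v\in R(u)\cap X .
\end{equation}

\medskip\noindent\emph{Step 2: a definable substitute for $b$.} Partition $M$ into
\emph{sorts}. These are the singletons of the points of $X$, and the nonempty sets
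\[
\{u\in C_i\setminus X: R(u)\cap X=Y\}\qquad(1\le i\le n,\ Y\subseteq X).
\]
There are finitely many sorts, and each is a definable $R$-chain. Let $\mathcal B(u)$
be the set of values of $b$ on the sort of $u$. It is finite, and by~\eqref{eq:b} it is
linearly ordered by inclusion. Define:
\begin{itemize}
\item $b_0(u)$ is the least member of $\mathcal B(u)$;
\item $b_{k+1}(u)$ is the least member of $\mathcal B(u)$ that includes $b_k(u)$ and
all $b_k(u')$ with $u'Ru$.
\end{itemize}
By induction on $k$, these sets exist and $b_k(u)\subseteq b(u)$, since $b(u)$ is
always a candidate. The value $b_{k+1}(u)$ is determined by the sort of $u$, by
$b_k(u)$, and by the set of values of $b_k$ on the predecessors of $u$. So, again by
induction, each $b_k$ has finitely many fibres, all definable.

We claim that
\begin{equation}\label{eq:size}
\text{if }uRv\text{ and }b_k(u)\not\subseteq b_k(v),\text{ then }|b_k(u)|>k .
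\end{equation}
This is clear for $k=0$. Let $uRv$ and $b_{k+1}(u)\not\subseteq b_{k+1}(v)$. Since
$b_k(u)\subseteq b_{k+1}(v)$, we have $b_{k+1}(u)\ne b_k(u)$. Hence
$b_k(u')\not\subseteq b_k(u)$ for some $u'Ru$, and $|b_k(u')|>k$ by the induction
hypothesis. By transitivity $u'Rv$, so $b_k(u')$ is included in both $b_{k+1}(u)$ and
$b_{k+1}(v)$. It is therefore a proper subset of $b_{k+1}(u)$, which
proves~\eqref{eq:size} for $k+1$.

Put $b^*=b_m$, where $m=|\Sub(A)|$. By~\eqref{eq:size}, $uRv$ implies
$b^*(u)\subseteq b^*(v)$.

\medskip\noindent\emph{Step 3: the new labelling.} For each $u$, choose a point $g(u)$
in the sort of $u$ with $b(g(u))=b^*(u)$. Make the choice depend only on the sort and
on $b^*(u)$. Then $g$ has finitely many fibres, all definable, and $g$ is the identity
on $X$. Put $\Gamma'_u=\Gamma_{g(u)}$ and $\Delta'_u=\Delta_{g(u)}$. Condition (L1) is
inherited.

For (L2), let $\Box B\in\Gamma'_u$ and $uRv$. Then $B\in b(g(u))=b^*(u)$. If $v\in X$,
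then $b^*(u)\subseteq b(u)\subseteq\Gamma_v=\Gamma'_v$ by~\eqref{eq:b}. If $v\notin X$,
then $g(v)\notin X$, so $g(v)$ is not critical and
\[
b^*(u)\subseteq b^*(v)=b(g(v))\subseteq\Gamma_{g(v)}=\Gamma'_v .
\]
For (L3), let $\Box B\in\Delta'_u$. By~\eqref{eq:wit} there is $v\in X$ with $g(u)Rv$
and $B\in\Delta_v=\Delta'_v$. Since $u$ and $g(u)$ have the same sort, $uRv$.

We have thus obtained a labelling with $A\in\Delta'_w$. Its induced valuation is
definable and falsifies $A$ at $w$. Hence $A\notin L$.
\end{proof}

\begin{corollary}[linear frames]
Every normal extension of \sys{K4.3} is the set of formulas that have a cut-free proof
in some calculus $2_\PP$.
\end{corollary}

\section{Conclusions and Future Work}

The scheme of~\cite{MMZ20}, in which the rules are fixed and a constraint selects the
logic, extends well beyond the canonical logics. An induction hypothesis on the
eigenposition and a disjunctive constraint on instantiation give cut-free calculi for
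the two large Kripke complete classes above \sys{K4} due to Fine and Zakharyaschev.
For the cofinal subframe logics, cut elimination is syntactic, and it is the same
proof as for \sys{K} and \sys{S4}.

Some questions remain. For finite width we have proved that cut is redundant in proofs
of formulas, but we have not given a proof transformation. We also do not know whether
a finite parameter suffices there when the logic is finitely axiomatisable. Finally,
our theorems do not cover the calculus for \sys{LTL} of~\cite{MMZ20}. The next-time
operator behaves like the function $s$ of Remark~\ref{rem:tame}: it produces
arbitrarily long chains of positions that are not eigenpositions, so the count in
Lemma~\ref{lem:diag} does not apply.

\end{document}
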